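# Variable knot splines that diminish variation: approximation and regression beyond second order

Claude

*Autonomous unpublished manuscript*

**Summary**

Schoenberg's spline approximation crosses no straight line more often than the function it approximates. For a fixed degree, however, its error for $x^2$ is at least of order $k^{-2}$, wherever its $k$ knots are placed. The GeDS method of Kaishev et al. (2006) combines an approximate form of this variation diminishing property with least squares fitting. We determine what the exact property costs when both the knots and the coefficients are free.

For every continuous function, the best uniform error of variation diminishing splines of order $n$ with $6n^2k$ knots is at most twice that of unconstrained piecewise polynomials with $k$ pieces. For $n\ge3$ the factor two is sharp. In $L_p$, with $1\le p<\infty$ and $n\ge3$, an unconstrained rate $k^{-r}$, $r>2$, for a continuous function gives the rate $k^{-2(rp+1)/(2p+1)}$, and this exponent is sharp.

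Under Gaussian noise Schoenberg's property cannot be guaranteed, but its counterpart for slopes can. For independent sub-Gaussian errors of known scale and arbitrary distinct design points, we construct a spline estimator with two properties, which hold with prescribed probability for every regression function. Every oscillation of its slope is matched by an oscillation of the true slope that is at least as wide. It also satisfies a free-knot oracle inequality, with a logarithmic cost per knot, on all subintervals simultaneously.

**Keywords:** variation diminishing splines, free knots, shape preservation, spline regression, taut string, oracle inequality

## 1. Introduction.

Suppose that an unknown function $f$ on $[a,b]$ is observed through

$$y_i=f(x_i)+\epsilon_i,\qquad a=x_1<\dots<x_N=b, \tag{1}$$

and is to be recovered by a spline of order $n\ge2$, that is, of degree at most $n-1$. The fit should be about as accurate as a spline with ideally placed knots. It should also show no oscillation that $f$ lacks. The classical expression of the second requirement is the *variation diminishing* (VD) property: no straight line is crossed more often by the spline than by $f$.

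Schoenberg's operator has this property (Marsden and Schoenberg 1966; de Boor 2001), but its accuracy stops at second order. Lower bounds for its error are studied by Nagler et al. (2016). Kaishev et al. (2006) sought to reconcile the two requirements through the choice of knots. They place the knots so that a higher order spline is nearly Schoenberg's approximation to a fitted polygon, bound the discrepancy, and then refit the coefficients by least squares. The final fit need not be VD.

In approximation theory, shape constraints on free-knot splines have been studied for one prescribed shape at a time. Petrov (1996), Leviatan and Shadrin (1997) and Kopotun and Shadrin (2003) showed that monotonicity, convexity and higher order monotonicity can be preserved at the cost of constant factors in the error and in the number of knots. The VD property applies to functions of arbitrary shape, and imposes one constraint for every line.

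In statistics, taut strings are used to control local extremes (Mammen and van de Geer 1997; Davies and Kovac 2001; Bauer et al. 2017). Davies et al. (2009) minimize the number of extremes, or of inflections, over a confidence region valid for every $f$. Li et al. (2019) obtain oracle inequalities and statements about features for piecewise constant fits. Riedel (1997) attains higher order rates for a fixed smooth $f$, while suppressing false sign changes of a derivative near the true ones. He points out that his analysis excludes neither false sign changes elsewhere nor false crossings of nonzero levels by the derivative. Donoho (1995) proved that soft thresholding is nearly minimax and, with high probability, at least as *smooth* as $f$. Our regression theorem is a geometric counterpart of that statement.

This paper determines how much accuracy has to be given up for exact variation diminution. Theorem 1 shows that in the uniform norm only constant factors are lost. Theorem 2 finds the exact loss in $L_p$ for rates beyond second order. Theorem 3 treats model (1) with independent sub-Gaussian errors of known scale. It shows that the slope form of the VD property can be imposed for all lines at once, on any design, while a local free-knot oracle inequality is kept.

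Section 2 defines the two forms of the property and an operation that respects both. Section 3 contains the approximation theorems. The estimator is described in Section 4 and its properties are stated in Section 5. Section 6 concludes, and the proofs are collected in the Appendix.

## 2. Two forms of the variation diminishing property.

Let $\mathcal S_{k,n}$ denote the splines of order $n$ on $[a,b]$ with at most $k$ simple internal knots. Let $\mathcal P_{k,n}$ denote the piecewise polynomials of order $n$ with at most $k$ pieces, with no continuity required. Thus $\mathcal S_{k-1,n}\subset\mathcal P_{k,n}$.

### 2.1. Crossings of straight lines.

Let $S^-(g)$ be the number of strict sign changes of $g$ on $[a,b]$. We write $g\preceq f$ if

$$S^-(g-\ell)\le S^-(f-\ell)\quad\text{for every linear function }\ell .$$

**Property 1.** *If $f$ and $g$ are continuous, $f$ is convex and $g\preceq f$, then $g\ge f$.*

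Indeed, suppose $g(x_0)<f(x_0)$ at an interior point. Then $g(x_0)-dx_0<\min_x\{f(x)-dx\}$ for all $d$ close to the slope of a support line of $f$ at $x_0$. Unless $g(x)-dx$ is constant, it crosses a level that $f(x)-dx$ does not reach. But it cannot be constant for two values of $d$.

Property 1 explains the second order barrier. Schoenberg's approximation to $f$ is also his approximation to the polygon interpolating $f$ at the $k+n$ Greville sites. For convex $f$ it therefore lies above that polygon. For $f(x)=x^2$ its error is at least $(b-a)^2/\{4(k+n-1)^2\}$, wherever the knots are.

### 2.2. Oscillations of the slope.

A *zigzag* of $g$ is a sequence of at least two chords of its graph, over non-overlapping intervals ordered from left to right, whose slopes go strictly up and down alternately. Each term is thus a *peak* or a *trough*. One zigzag *dominates* another of the same length and pattern if, term by term, its peak slopes are no smaller and its trough slopes are no larger.

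We write $g\trianglelefteq f$, and call $g$ *slope VD* relative to $f$, if every zigzag of $g$ is dominated by a zigzag of $f$. Both $\preceq$ and $\trianglelefteq$ are transitive. The second relation is unchanged when a constant is added to $g$, so it does not imply the first.

The number of *turns* of $g$ is the supremum of the number of sign changes among its increments over a partition. The number of *inflections* is the supremum of the length of a zigzag minus two, or zero for a line. The *variation of the slope* is the supremum of $\sum|d_{j+1}-d_j|$ over zigzags with slopes $d_j$. The definitions give the following at once.

**Property 2.** *If $g\trianglelefteq f$, then for every linear $\ell$ the function $g-\ell$ has no more turns than $f-\ell$. Moreover, $g$ has no more inflections than $f$ and no greater variation of slope, and $g$ is convex if $f$ is.*

For continuously differentiable functions, the first assertion says that $S^-(g'-d)\le S^-(f'-d)$ for every real $d$.

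### 2.3. Cuts.

Let $F$ be continuous. A *cut* replaces $F$ on an interval $[u,v]$ by a continuous convex function that agrees with $F$ at $u$ and $v$ and lies on or above the greatest convex minorant of $F$ on $[u,v]$. The mirror operation, with concave functions, is also a cut. Replacing an arc by its chord is a special case, so cuts extend the corner cutting of geometric design. The result of finitely many cuts is a *reduction* of $F$.

**Lemma 1.** *If $G$ is a reduction of $F$, then $G\preceq F$ and $G\trianglelefteq F$.*

Call a continuous piecewise polynomial *tame* if it is convex or concave in a neighbourhood of each breakpoint. The next lemma is in the spirit of the constrained smoothing of Kopotun et al. (2008).

**Lemma 2.** *A tame piecewise polynomial of order $n$ with $m$ breakpoints has reductions in $\mathcal S_{2nm,n}$ that are arbitrarily close to it in the uniform norm.*

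## 3. The accuracy of variation diminishing splines with free knots.

Fix $n\ge2$. For $f\in C[a,b]$ put

$$E_k(f)_p=\inf_{g\in\mathcal P_{k,n}}\|f-g\|_p,\qquad V_k(f)_p=\inf\{\|f-s\|_p:\ s\in\mathcal S_{k,n},\ s\preceq f\}.$$

**Theorem 1.** *For every $f\in C[a,b]$ and $k\ge1$,*

$$V_{6n^2k}(f)_\infty\le2E_k(f)_\infty. \tag{2}$$

*If $n\ge3$, no fixed increase in the number of knots reduces the factor two: for every $m$ and $\delta\in(0,2)$ there is a continuous convex $f$ with $V_m(f)_\infty\ge(2-\delta)E_1(f)_\infty>0$.*

Since $E_{k+1}\le V_k$, this has an immediate consequence.

**Corollary 1.1.** *For $f\in C[a,b]$ and $r>0$, we have $V_k(f)_\infty=O(k^{-r})$ if and only if $E_k(f)_\infty=O(k^{-r})$. In particular, $V_k(f)_\infty=O(k^{-n})$ for $f\in C^n[a,b]$.*

In integral norms there is a real loss, although the second order barrier is still passed.

**Theorem 2.** *Let $n\ge3$, $1\le p<\infty$ and $r>2$, and put*

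$$r^*=\frac{2(rp+1)}{2p+1},$$

*so that $2<r^*<r$.*

*(i) If $f\in C[a,b]$ and $E_k(f)_p=O(k^{-r})$, then $V_k(f)_p=O(k^{-r^*})$.*

*(ii) There are a continuous convex $f$ and $c>0$ such that $E_k(f)_p=O(k^{-r})$ and $V_k(f)_p\ge ck^{-r^*}$ for all $k\ge1$.*

**Remark 1.** For least squares approximation, $r^*=(4r+2)/5$. The function in (ii) is convex, so the VD property is strictly more expensive than preservation of convexity, which costs only constants.

**Remark 2.** The splines giving the upper bounds in Theorems 1 and 2 are reductions of $f$. They therefore interpolate $f$ at $a$ and $b$ and are also slope VD.

## 4. A variation diminishing regression spline.

Under Gaussian errors no continuous estimator can guarantee $\hat f\preceq f$. If $f$ is linear, Property 1 and its mirror image show that $\hat f\preceq f$ forces $\hat f=f$. These events are disjoint for different lines, and the laws of the data are mutually absolutely continuous. Hence $\hat f\preceq f$ has probability zero for all but countably many linear $f$. We therefore aim at $\hat f\trianglelefteq f$.

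Assume that the design in (1) is fixed, that the errors are independent, and that for a known $\sigma>0$

$$\mathrm E\exp(t\epsilon_i)\le\exp(\sigma^2t^2/2),\qquad t\in\mathbb R. \tag{3}$$

Choose $\alpha\in(0,1)$ and put

$$\eta^2=2\sigma^2\{n+4\log(N/\alpha)\},\qquad \tau=8\eta .$$

For a set $I$, write $\|g\|_I^2=\sum_{x_i\in I}g(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_I$. A *run* is a set of consecutive design points, and its *span* is the smallest interval containing it.

**Stage A.** Partition the design into runs, called *blocks*, and fit a polynomial of order $n$ to each. Choose the partition and the polynomials to minimize

$$\text{residual sum of squares}+8\eta^2\times\text{number of blocks}.$$

Call the fit $P$. Divide each block into at most $n$ runs, called *cells*, such that $P$ is convex or concave on the span of each. A cell on which it is both is treated as convex.

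**Stage B.** This stage builds a tube $P^-\le P\le P^+$ at the design points. For a run $J$ within a cell and $x\in J$, let

$$U_J(x)=\sup\{L(x):\|(L-P)_+\|_J\le2\tau\},\qquad D_J(x)=\inf\{L(x):\|(P-L)_+\|_J\le2\tau\}, \tag{4}$$

where $L$ ranges over linear functions.

Let $K$ be a convex cell with span $[c_1,c_2]$, and let $\ell_t$ be the tangent to $P$ at $t\in[c_1,c_2]$. Define

$$t_1=\max\{t:\|P-\ell_t\|_{[c_1,t]}\le\tau\},\qquad t_2=\min\{t:\|P-\ell_t\|_{[t,c_2]}\le\tau\}. \tag{5}$$

Both norms are continuous in $t$. The first is nondecreasing and the second is nonincreasing.

If $t_1<t_2$, the *flat parts* of $K$ are $K\cap[c_1,t_1]$ and $K\cap[t_2,c_2]$. Otherwise the only flat part is $K$ itself. Set $P^+=U_K$ on $K$. Set $P^-=D_J$ on each flat part $J$, and $P^-=P$ on the rest of $K$. For a concave cell, apply this construction to $-P$ and reflect.

**Stage C.** Consider the polygons with vertices at the design points whose values there lie in the tube. Among those with the least variation of slope, let $T$ be one of least length. If $T$ is a line, put $\hat f=T$.

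Otherwise, call the maximal linear parts of $T$ its *segments*. A segment is *extremal* if its slope exceeds those of all adjacent segments (a peak segment) or is below them (a trough segment). The first and last segments are always extremal. *Keep* the extremal segments, and those that contain a gap between adjacent cells.

Two successive kept segments, on lines $L_1$ and $L_2$, are joined by an interval $[u,v]$, called a *link*. It may be a single point, and it lies in the span of one cell. The slopes of $T$ are monotone from $L_1$ to $L_2$. If they increase, replace $T$ on the link by

$$Q=\max(L_1,L_2,H). \tag{6}$$

Here $H=P$ if the cell is convex. If the cell is concave, $H$ is a line satisfying

$$\min(T,P)\le H\le T\quad\text{on }[u,v], \tag{7}$$

whose existence is shown in the Appendix. If the slopes decrease, use the mirror construction. On kept segments put $Q=T$.

The function $Q$ is tame. Let $\hat f$ be a spline obtained from it by Lemma 2, with $\|\hat f-Q\|_\infty\le\eta/\sqrt N$.

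**Remark 3.** Stage A is the usual complexity penalized fit (see Birgé and Massart 2001; Boysen et al. 2009), and is computed by dynamic programming. The polygon $T$ is a taut string with free ends. The new ingredient is the tube. It need not contain $f$, but with high probability it contains a *reduction* of the polygon through the points $(x_i,f(x_i))$. This is why no smoothness assumption is needed.

## 5. Finite sample properties of the estimator.

For an interval $I\subset[a,b]$, define the ideal free-knot risk

$$R_I(f)=\inf_{k\ge1}\ \inf_{g\in\mathcal P_{k,n}}\{\|f-g\|_I^2+k\eta^2\}.$$

The competitor $g$ may be chosen separately for each $I$.

**Theorem 3.** *Assume (1) with independent errors satisfying (3). There is an absolute constant $C$ such that, for every $n\ge2$, every design and every $f:[a,b]\to\mathbb R$, the following hold together with probability at least $1-\alpha$:*

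*(i) $\hat f\trianglelefteq f$;*

*(ii) $\|\hat f-f\|_I^2\le Cn\,R_I(f)$ for every interval $I\subset[a,b]$;*

*(iii) $\hat f$ is a spline of order $n$ with at most $112\,n^2R_{[a,b]}(f)/\eta^2$ internal knots, all simple.*

On this event all the conclusions of Property 2 hold. In particular, the turns of $\hat f$ about a linear trend never outnumber those of $f$, even if the trend is chosen after seeing the data.

**Corollary 3.1.** *Under the assumptions of Theorem 3, fix $\sigma$ and $n$ and take $\alpha=1/N$. Suppose that $f\in C[a,b]$ and $E_k(f)_\infty=O(k^{-r})$, as holds for Hölder smoothness $r\le n$. Then, with probability at least $1-1/N$, we have $\hat f\trianglelefteq f$ and*

$$N^{-1}\|\hat f-f\|_{[a,b]}^2=O\{(\log N/N)^{2r/(2r+1)}\},$$

*uniformly over designs.*

The next corollary needs no stochastic model. It gives, in slope form, the combination of least squares accuracy and variation diminution that motivates GeDS.

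**Corollary 3.2.** *For any data with distinct abscissae, let $\mathrm{RSS}_k$ be the least residual sum of squares over $\mathcal P_{k,n}$, and suppose that it is positive. Then some spline in $\mathcal S_{224n^2k,n}$ is slope VD relative to the polygon through the data and has residual sum of squares at most $2Cn\,\mathrm{RSS}_k$.*

## 6. Discussion and conclusions.

The second order barrier belongs to Schoenberg's operator and not to the VD property. With free knots, every uniform rate $k^{-r}$ of spline approximation is available to VD splines. In $L_p$ the property has a cost beyond second order, because it forces the spline over narrow bumps that an unconstrained approximation would ignore. In least squares fitting, the slope form of the property avoids this cost, and it can be guaranteed from noisy data.

The results concern the constructions given here, and not the GeDS algorithm itself. The constants in Theorem 3 are large, and no numerical study has been made. The knots supplied by Lemma 2 are simple but may be close together. We do not know whether the factor $6n^2$ in (2) can be replaced by an absolute constant.

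## Appendix

If a chord is split at an intermediate point, one part has at least the original slope and one has at most that slope. Hence every zigzag is dominated by one whose chords straddle none of finitely many given points. We call this *splitting*.

We also use two standard facts about a polynomial $q$ of order $n$ on an interval $J$ of length $h$. By equivalence of norms,

$$\max_J|q^{(j)}|\le C h^{-j-1/p}\|q\|_{L_p(J)},\qquad 1\le p\le\infty. \tag{8}$$

By the Remez inequality, $|q|\ge c\max_J|q|$ on a subset of $J$ of measure at least $3h/4$ (Borwein and Erdélyi 1995). These constants depend only on $n$.

**Proof of Lemma 1.** It suffices to treat one convex cut on $[u,v]$. Let $\check F\le G$ be the greatest convex minorant of $F$ there.

Take points at which $G-\ell$ alternates strictly in sign. By convexity, those in $[u,v]$ have a consecutive part of the pattern $+,-,+$. If there is a negative one, then $F-\ell$ is negative somewhere in $[u,v]$, since otherwise $\ell\le\check F\le G$. Move the negative point there. Move a positive point on its left to $u$ and one on its right to $v$. At those ends $F-\ell=G-\ell>0$ by convexity. A lone positive point is moved to an end at which $G-\ell>0$. This proves $G\preceq F$.

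Now split a zigzag of $G$ at $u$ and $v$. At most two terms lie in $[u,v]$, and if there are two, the trough comes first. Let such a chord have slope $d$ and right end $w>u$. By convexity,

$$\check F(w)-dw\le G(w)-dw\le F(u)-du.$$

The point $(w,\check F(w))$ is a convex combination of points on the graph of $F$. So $u$ cannot be the only minimizer of $F(x)-dx$ on $[u,v]$, and the last minimizer $z^+(d)$ exceeds $u$. Likewise the first minimizer $z^-(d)$ is less than $v$.

Replace a trough of slope $d$ by the chord of $F$ over $[u,z^+(d)]$, whose slope is at most $d$. Replace a peak of slope $d'$ by the chord over $[z^-(d'),v]$, whose slope is at least $d'$. Since $z^+(d)\le z^-(d')$ for $d<d'$, these chords do not overlap. Thus $G\trianglelefteq F$. □

**Proof of Lemma 2.** There is nothing to prove for $n=2$, so let $n\ge3$. First replace the function by its chord on a short interval about each breakpoint. The result $Q$ is tame and has $2m$ breakpoints, each with a nonzero jump in slope. It suffices to smooth one convex corner $z$ using $n$ knots. Write the right polynomial minus the left one as $\sum_{j=1}^{n-1}a_j(x-z)^j$, where $a_1>0$.

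Let $-1=\theta_1<\dots<\theta_n=1$ be equally spaced. The functions $(w-\theta_i)^{n-1}$ form a basis of the polynomials of order $n$. Hence there is a spline $\varphi_j$ with these knots that vanishes for $w\le-1$ and equals $w^j$ for $w\ge1$. Put $\psi_j=\varphi_j-w_+^j$ and

$$s(x)=Q(x)+\sum_{j=1}^{n-1}a_jh^j\psi_j\{(x-z)/h\}.$$

This replaces the corner by $n$ simple knots and leaves $Q$ unchanged outside $[z-h,z+h]$.

The function $\varphi_1''$ is a combination of the two B-splines of order $n-2$ on the $\theta_i$. It has integral one and first moment zero. By symmetry, it is the average of these B-splines, each normalized to have integral one. Thus $\varphi_1''$ and $\psi_1$ are positive on $(-1,1)$.

On $[\theta_1,\theta_2]$ every $\psi_j$ is a multiple of $(1+w)^{n-1}$, and on $[\theta_{n-1},\theta_n]$ it is a multiple of $(1-w)^{n-1}$. Consequently $|\psi_j|\le C\psi_1$, and $|\psi_j''|\le C\varphi_1''$ almost everywhere.

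For small $h$ the term $j=1$ therefore dominates, so $s\ge Q$ and $s''\ge0$ almost everywhere on the window. Since $s$ is $C^1$ there, it is convex. The replacement is thus a cut, and $\|s-Q\|_\infty=O(h)$. □

**Lemma 3.** *Let $P$ be a convex or concave polynomial of order $n$ on $[u,v]$, and let $F$ be continuous with $|F-P|<w$ there. One cut replaces $F$ by a function $Q$ with $|Q-P|\le w$ that has at most three polynomial pieces of order $n$, the first and last being linear.*

**Proof.** Let $P$ be convex. Take for $Q$ the greatest convex function that is at most $P+w$ on $[u,v]$ and at most $F$ at $u$ and $v$. Both $P-w$ and $\check F$ satisfy these conditions. Hence $Q\ge P-w$, $Q\ge\check F$, and $Q=F$ at the ends.

If the chord of $F$ lies on or below $P+w$, then $Q$ is that chord. Otherwise $Q$ consists of the tangents to $P+w$ from the two end points and the arc between them. □

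**Proof of Theorem 1.** Let $w>E_k(f)_\infty$ and choose $P\in\mathcal P_{k,n}$ with $\|f-P\|_\infty<w$. Divide $[a,b]$ into at most $nk$ intervals on which $P$ is a convex or concave polynomial, and apply Lemma 3 on each.

This gives a reduction $Q$ of $f$ with at most $3nk$ breakpoints and $\|Q-f\|_\infty\le2w$. It is tame, because it is linear on each side of every junction between the intervals. Lemmas 2 and 1 give (2).

For sharpness, take $[a,b]=[0,1]$ and let $f$ be the polygon interpolating $x^2$ on a uniform mesh of small width $h$. Then $0\le f-x^2\le h^2/4$, so $0<E_1(f)_\infty\le h^2/8$.

Let $s\in\mathcal S_{m,n}$ satisfy $s\preceq f$ and $\|s-f\|_\infty\le h^2/4$. By Property 1, $s\ge f$. On a knot interval of length at least $1/(m+1)$, the polynomial $q=s-x^2$ lies between $0$ and $h^2/2$. By (8), $|q'|\le C(m+1)h^2$ there.

At a mesh midpoint in this interval, $q\ge h^2/4$. At an adjacent node, therefore,

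$$s-f=q\ge h^2/4-C(m+1)h^3.$$

Letting $h\to0$ completes the proof. □

**Proof of Theorem 2.** Take $[a,b]=[0,1]$. Constants may depend on $f,n,p,r$.

*(i)* Put $\gamma=p/(2p+1)$. Choose $P_j\in\mathcal P_{2^j,n}$ with $\|f-P_j\|_p\le C2^{-jr}$, and let $P_{-1}=0$. The difference $\Delta_j=P_j-P_{j-1}$ has at most $2^{j+1}$ pieces. Let $A_j(x)$ be the maximum of $|\Delta_j''|$ on the piece containing $x$. Since $(2+1/p)\gamma=1$, (8) and Hölder's inequality give

$$\int_0^1A_j^\gamma\le C\sum_{\text{pieces }J}\|\Delta_j\|_{L_p(J)}^\gamma\le C2^{2j\gamma}\|\Delta_j\|_p^\gamma\le C2^{-j(r-2)\gamma}. \tag{9}$$

Let $k=2^l$ be large and put $P=P_l$. Partition $[0,1]$ at the breakpoints of $P_0,\dots,P_l$, at the inflections of $P$, and at points dividing $\int|f-P|^p$ into $k$ equal parts. This gives $O(k)$ intervals $I$. On each, $P$ is a convex or concave polynomial and

$$\|f-P\|_{L_p(I)}\le e:=Ck^{-r-1/p}.$$

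Write $A_I=\max_I|P''|$. On $I$ we have $A_I\le\sum_{j\le l}A_j(x)$. As $\gamma<1$, (9) gives $\sum_I|I|A_I^\gamma\le C$.

Put $m=k^{r^*/2}$ and $\rho=m/k>2$. Then

$$e^{-\gamma}\le Cm,\qquad e^pm\le Ck^{-pr^*}.$$

Since $\rho$ is a positive power of $k$, there is an integer $\nu$, independent of $k$, with $\rho^{-\nu}\le k^{-pr^*}$.

Divide $I=[u,v]$ into $\mu_I=4+\lceil|I|(A_I/e)^\gamma\rceil$ equal parts of length $h$. Then

$$A_Ih^2\le eh^{-1/p},\qquad\sum_I\mu_I\le Cm.$$

Use as *windows* the $\mu_I-2$ inner parts, the intervals $[u+h\rho^{-i},u+2h\rho^{-i}]$ for $1\le i\le\nu$, and their mirror images at $v$. The outermost inner parts correspond to $i=0$. In each window, of length $h'$ say, choose an interior point where $|f-P|\le e(h')^{-1/p}$.

Let $G$ be the polygon interpolating $f$ at these points and at the ends of all the intervals $I$. It is a reduction of $f$. Successive interpolation points in $I$ are at most $2h$ apart, so linear interpolation of $P$ between them has error at most $A_Ih^2/2$. There are three kinds of region.

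- Between the points chosen in the first and last inner parts, $|G-P|<2eh^{-1/p}$. Apply Lemma 3 there, and call the function obtained from all these cuts $Q$. This region contributes at most $2^pe^p\mu_I$ to $\int|Q-P|^p$.
- Between the points in windows $i$ and $i-1$, we have $|Q-P|\le2e(h\rho^{-i})^{-1/p}$ over a length of at most $2h\rho^{1-i}$. The contribution is at most $2^{p+1}e^p\rho$.
- The remaining end pieces have total length at most $\rho^{-\nu}$, and $|Q-f|\le2\|f\|_\infty$ on them.

Adding the error of $P$, we obtain

$$\|Q-f\|_p^p\le C\{e^p(m+\nu k\rho+k)+\rho^{-\nu}\}\le Ck^{-pr^*}.$$

The function $Q$ is a tame reduction of $f$ with $O(k)$ breakpoints. Lemmas 2 and 1, together with the monotonicity of $V_k$ in $k$, prove (i).

*(ii)* Put $\delta_j=2^{-jr^*/2}$. Since $r^*>2$, we can choose $j_0$ with $\sum_{j\ge j_0}2(2^j+1)\delta_j\le1/8$. Define

$$f(x)=x^2+\sup_{j\ge j_0,\ 0\le i\le2^j}\{\delta_j^2-(x-i2^{-j})^2\}_+ .$$

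This is the supremum of $x^2$ and a family of lines, so it is convex. It equals $x^2$ outside a set of measure at most $1/8$.

Restricting the supremum to $j\le l$ gives a continuous piecewise quadratic $f_l$ with $O(2^l)$ pieces, since each line is maximal on an interval. The $f_l$ converge uniformly to $f$, and

$$\|f-f_l\|_p\le C\sum_{j>l}2^{j/p}\delta_j^{2+1/p}\le C2^{-lr}.$$

Thus $f$ is continuous and $E_k(f)_p=O(k^{-r})$.

Let $s\in\mathcal S_{k,n}$ with $s\preceq f$, so that $s\ge f$. Take the least $j\ge j_0$ with $2^j\ge2(k+1)$. The knot intervals of length at least $2^{-j}$ cover at least half of $[0,1]$. Each contains a point $i2^{-j}$, at which $s-x^2\ge\delta_j^2$.

By the Remez inequality, $s-x^2\ge c\delta_j^2$ on a set of measure at least $3/8$. Hence $s-f\ge c\delta_j^2$ on a set of measure at least $1/4$, and $\|s-f\|_p\ge c'k^{-r^*}$. □

The proof of Theorem 3 uses one lemma for each stage. For an interval $I$ containing a design point, let $k_I$ and $\kappa_I\le nk_I$ be the numbers of blocks and cells meeting $I$.

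**Lemma 4.** *With probability at least $1-\alpha$, for every such $I$,*

$$\|P-f\|_I^2+8\eta^2k_I\le56R_I(f), \tag{10}$$

*and for every run $J$ within a cell and every line $L$,*

$$\begin{aligned}L\le\max(f,P)\text{ on }J&\ \Longrightarrow\ \|(L-P)_+\|_J<\tau,\\ L\ge\min(f,P)\text{ on }J&\ \Longrightarrow\ \|(P-L)_+\|_J<\tau.\end{aligned} \tag{11}$$

**Proof.** Let $\Pi$ be the orthogonal projection onto polynomials of order $n$ on a run, and let $Z$ be an independent standard normal vector. By (3),

$$\mathrm E\exp\frac{\|\Pi\epsilon\|^2}{4\sigma^2}=\mathrm E\exp\frac{\langle\Pi Z,\epsilon\rangle}{\sqrt2\,\sigma}\le\mathrm E\exp\frac{\|\Pi Z\|^2}{4}\le2^{n/2}.$$

There are at most $N^2$ runs. By Markov's inequality, with probability at least $1-\alpha$,

$$|\langle\epsilon,q\rangle_J|\le\eta\|q\|_J\quad\text{for all runs }J\text{ and polynomials }q\text{ of order }n. \tag{12}$$

The rest of the proof uses only (12).

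Let $g\in\mathcal P_{k,n}$. Compare $P$ with the fit that equals $g$ on $I$ and $P$ elsewhere. Minimality in Stage A gives

$$\|P-f\|_I^2+8\eta^2k_I\le\|g-f\|_I^2+2\langle\epsilon,P-g\rangle_I+8\eta^2(k+2).$$

On $I$ the function $P-g$ has at most $k_I+k$ pieces. Hence

$$2\langle\epsilon,P-g\rangle_I\le2\eta\sqrt{k_I+k}\,\|P-g\|_I\le4\eta^2(k_I+k)+\tfrac12\|P-f\|_I^2+\tfrac12\|g-f\|_I^2.$$

The left side of (10) is therefore at most $3\|g-f\|_I^2+56k\eta^2$, which proves (10).

Next let $J$ lie within a block. Adding a multiple of $q$ to $P$ on $J$ creates at most two new blocks. Minimality gives $\langle y-P,q\rangle_J^2\le16\eta^2\|q\|_J^2$, and so

$$|\langle f-P,q\rangle_J|\le5\eta\|q\|_J.$$

If $J$ lies within a cell, then $h=(L-P)_+$ is supported on at most two runs, on each of which it is a polynomial. Under the first hypothesis in (11), $f-P\ge h$ on that support. Thus

$$\|h\|_J^2\le\langle f-P,h\rangle_J\le5\sqrt2\,\eta\|h\|_J,$$

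and $5\sqrt2\,\eta<\tau$. The second implication is symmetric. □

**Lemma 5.** *The tube is bounded and contains $P$. Moreover:*

*(a) if a line $L$ lies in the tube on a run $J$ within a cell, then $\|L-P\|_J^2\le24\tau^2$;*

*(b) if (11) holds, then some continuous $G\trianglelefteq f$ lies in the tube at every design point.*

**Proof.** By symmetry, consider a convex cell $K$ with span $[c_1,c_2]$. If $t_1<t_2$, let $W$ equal $P$ on $[t_1,t_2]$ and continue along the tangents $\ell_{t_1}$ and $\ell_{t_2}$. Otherwise let $W=\ell_{t_1}$.

In both cases $W$ is convex and $W\le P$. On each flat part $J$, the function $W$ is linear and $\|P-W\|_J^2\le2\tau^2$. Hence $P^-\le W\le P$ on $K$. Using tangents in (4) gives $P\le P^+$. It is also clear from (4) that $P^+\le P+2\tau$ and $P^-\ge P-2\tau$.

*(a)* Fix $\delta>0$. For each $x_i\in J$ choose a line $L_i$ with $\|(L_i-P)_+\|_K\le2\tau$ and $L_i(x_i)\ge L(x_i)-\delta$. If $L_i$ has slope at least that of $L$, then $L_i\ge L-\delta$ to the right of $x_i$. Otherwise this holds to the left of $x_i$.

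Take the first index of the former kind, together with its predecessor in $J$ if there is one. If no index is of the former kind, take the last index. These lines, at most two in number, majorize $L-\delta$ on complementary parts of $J$. Letting $\delta\to0$ gives $\|(L-P)_+\|_J^2\le8\tau^2$.

The same argument bounds the squared norm of $(P-L)_+$ by $8\tau^2$ on the intersection of $J$ with each flat part. There are at most two flat parts, and $L\ge P$ on the rest of $J$. This proves (a).

*(b)* Let $F$ be the polygon through the points $(x_i,f(x_i))$. Splitting at the design points shows that $F\trianglelefteq f$. By Lemma 1, it suffices to bring $F$ into the tube by cuts within the span of each cell.

If $t_1<t_2$, the norms in (5) equal $\tau$ at $t_1$ and $t_2$. Applying (11) to the two tangents shows that

$$F>W\text{ somewhere in }[c_1,t_1]\text{ and somewhere in }[t_2,c_2]. \tag{13}$$

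Suppose first that $F<W$ throughout $[c_1,c_2]$. Then $K$ is the only flat part and $W$ is linear. Let $G$ be the least concave majorant of $F$, so that $G\le W\le P^+$. Every support line $L$ of $G$ majorizes $f$ on $K$. By (11), $\|(P-L)_+\|_K<\tau$, and so $G\ge D_K=P^-$.

Otherwise let $z_1$ and $z_2$ be the first and last points of $[c_1,c_2]$ at which $F\ge W$. On $[z_1,z_2]$ let $G$ be the greatest convex minorant of $\max(F,W)$. On each of $[c_1,z_1]$ and $[z_2,c_2]$ let $G$ be the least concave majorant of $F$. These operations are cuts. By (13), or because there is only one flat part, $W$ is linear on each outer interval.

Let $x_i\in[z_1,z_2]$. Since $W$ is convex, $G(x_i)\ge W(x_i)\ge P^-(x_i)$. For the upper bound we may assume $G(x_i)>W(x_i)$. Let $L$ be a support line of the convex arc at $x_i$. Then $L\le\max(F,W)$ on $[z_1,z_2]$.

If $z_2<c_2$, then $G(z_2)=W(z_2)$. The convex function $W-L$ is negative at $x_i$ and nonnegative at $z_2$, so it is nonnegative beyond $z_2$. The same holds on the left. Hence $L\le\max(f,P)$ on $K$, and (11) gives $G(x_i)\le U_K(x_i)=P^+(x_i)$.

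Now let $x_i\in(z_2,c_2]$, and let $J$ be the flat part containing $x_i$. Here $G\le W\le P^+$. A support line $L$ of the concave arc at $x_i$ satisfies $L\ge F$ on $[z_2,c_2]$. Also $L-W$ is nonnegative at $z_2$ and nonpositive at $x_i$, so $L\ge W$ at the points of $J$ to the left of $z_2$. By (11),

$$\|(P-L)_+\|_J^2\le\|P-W\|_J^2+\tau^2\le3\tau^2.$$

Thus $G(x_i)\ge D_J(x_i)=P^-(x_i)$. The interval $[c_1,z_1)$ is treated in the same way. □

**Lemma 6.** *The function $Q$ of Stage C, taken as $T$ when $T$ is a line, is well defined and tame, with at most $8\kappa_{[a,b]}$ breakpoints. It satisfies $Q\trianglelefteq G$ for every $G$ lying in the tube at the design points, and*

$$\|Q-P\|_I^2\le216\,\tau^2\kappa_I. \tag{14}$$

**Proof.** If $T$ is a line, it has no zigzags, and (14) follows from Lemma 5(a). Assume that $T$ is not a line.

*Contact points.* Every convex kink of $T$ lies on $P^+$. Otherwise, raise its value slightly, keeping the other design values fixed. This shortens $T$. It also reduces the slope jump at that point by at least the total increase in the absolute jumps at the adjacent design points, which contradicts the choice of $T$. Likewise, concave kinks lie on $P^-$.

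It follows that every peak segment contains design points $x<x'$ with

$$T(x)=P^+(x),\qquad T(x')=P^-(x'). \tag{15}$$

For an interior peak segment, take its two ends. If the first segment is a peak, its right end lies on $P^-$. Were none of its earlier design points on $P^+$, a small rotation about that end would reduce the variation of slope. The last segment is treated similarly. Trough segments satisfy (15) with $P^+$ and $P^-$ interchanged.

Hence any function in the tube has, inside each extremal segment, a chord between design points whose slope is at least as extreme as that of the segment.

*The links.* Consider a link on which $T$ is convex. At all its kinks, including the two ends, $T=P^+\ge P$. If $P$ is convex, then $T\ge P$ throughout the link, so $H=P$ satisfies (7).

Suppose that $P$ is concave. If $T\ge P$ throughout, a separating line satisfies (7). If not, let $H$ be the line of a segment in the link on which $T<P$ somewhere. Then $H\le T$. The convex function $H-P$ is negative somewhere inside that segment and nonnegative at its ends, so it is nonnegative outside the segment. Again (7) holds.

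By (6) and (7), $\min(T,P)\le Q\le T$ on the link, so $Q$ lies in the tube. Moreover, $Q$ is continuous, and convex on the union of the link and its two kept segments. Since $H$ is convex, the sets where $Q=L_1$ and $Q=L_2$ are intervals containing the respective ends of the link. Thus $Q$ follows $L_1,H,L_2$ in that order, possibly omitting $H$. Concave links are symmetric. Therefore $Q$ is tame, with at most two breakpoints per link.

*Domination.* Split a zigzag of $Q$ at the ends of the kept segments. A chord within a link has slope between those of the two adjacent kept segments. Move a peak to the segment of larger slope and a trough to the segment of smaller slope. This does not reverse the order of any terms. Successive terms still have different slopes, so they occupy different segments. The zigzag is thus dominated by one made of segments of $T$.

Among such dominating zigzags, choose one that maximizes the sum of the peak slopes minus the sum of the trough slopes. If a peak term had an adjacent segment of larger slope, that segment would not be a neighbouring term and could replace it. So every peak term is a peak segment, and likewise for troughs. By (15) and its mirror image, this zigzag is dominated by one of $G$.

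*Counting.* Let $I^*$ be the span of the union of the cells meeting $I$. Apply (15) and its mirror image to the polygon through the values of $P$. Each extremal segment within $I^*$ then contains a design gap on which that polygon has a slope at least as extreme. These slopes go up and down alternately.

Within a cell the slopes are monotone, so each cell holds at most two of these gaps. There are $\kappa_I-1$ gaps between cells. Hence at most $3\kappa_I-1$ extremal segments lie within $I^*$. At most $\kappa_I-1$ other kept segments lie within $I^*$, and at most two more meet it.

Thus at most $4\kappa_I$ kept segments, and at most $4\kappa_I$ links, meet $I^*$. Taking $I=[a,b]$ gives the bound on the breakpoints.

On $I^*$, the function $Q$ consists of arcs of $P$ and at most $8\kappa_I$ linear pieces. Dividing the linear pieces between cells gives at most $9\kappa_I$ runs. Lemma 5(a) applies to each of them, which proves (14). □

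**Proof of Theorem 3.** Work on the event (12), and let $G$ be given by Lemma 5(b). By Lemmas 1, 2 and 6,

$$\hat f\trianglelefteq Q\trianglelefteq G\trianglelefteq f,$$

which is (i).

Part (ii) is trivial if $I$ contains no design point. Otherwise, (10) gives $\kappa_I\le7nR_I(f)/\eta^2$. Also $\|\hat f-Q\|_I^2\le\eta^2\le R_I(f)$. Combining these bounds with (10), (14) and the triangle inequality proves (ii).

By Lemmas 2 and 6, the number of knots is at most $16n\kappa_{[a,b]}\le112n^2R_{[a,b]}(f)/\eta^2$. This proves (iii). □

**Proof of Corollary 3.1.** For every design, $R_{[a,b]}(f)\le C(Nk^{-2r}+k\log N)$. Take $k=\lceil(N/\log N)^{1/(2r+1)}\rceil$. □

**Proof of Corollary 3.2.** The proof of Theorem 3 applies to any $\eta>0$ for which (12) holds. Let $f$ be the polygon through the data, let $\epsilon=0$, and take $\eta^2=\mathrm{RSS}_k/k$. Then $R_{[a,b]}(f)\le2\,\mathrm{RSS}_k=2k\eta^2$, and the assertions follow from (i)–(iii). □
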